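# Projective Rigidity of Plug-in Allocations with Several Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A plug-in method for a constrained allocation problem estimates conditional mean outcomes and then tunes Lagrange multipliers. We determine how much first-stage error the tuning can repair in two problems: binary treatment with at least two budgets, and classification with at least three classes and constraints on the false positive rates. We assume that the direction of the conditional mean vector has a bounded density, bounded away from zero on an open set, and we impose a support condition. For every first stage, the regret of the best tuned plug-in rule, averaged over the multipliers, is then within constant factors of the mean squared first-stage error modulo a projective transformation. Consequently, a sample-split plug-in estimator of the Lagrangian value can be tuned to be root-$n$ equivalent to the oracle, on average over the multipliers, if and only if the projective $L^2$ error is $o_{\mathbb P}(n^{-1/4})$. With one budget the lower bound is false. The main tool is an $L^q$ stability estimate, of optimal order, for the fundamental theorem of projective geometry.

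**Keywords:** Optimal treatment allocation, Plug-in multi-classification, Lagrange multipliers, Lower bounds, Projective geometry

**JEL Codes:** C14, C38, C44

## 1 Introduction

Scarce resources are allocated on the basis of imperfect predictions. Under a single budget, many prediction errors cost nothing. The planner treats individuals in decreasing order of gain per unit cost until the budget is spent, so any increasing distortion of this ratio is absorbed by the cutoff. This paper asks what is left of this robustness when there are several constraints.

Feng (2025) proposes a *triple machine learning* procedure for constrained allocation. It trains scores, chooses Lagrange multipliers, and evaluates the resulting plug-in rule. Theorem 6.3.2 there gives a root-$n$ expansion of the Lagrangian value, with one weight per class, when the scores converge uniformly at a rate faster than $n^{-1/4}$. Section 5.3 there allows misspecified scores and solves for new multipliers at each constraint level. This suggests a way to improve the procedure: a better choice of multipliers might compensate for a worse first stage. The tuned multipliers can be any function of the true ones, so there are infinitely many degrees of freedom to use.

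We show that only finitely many of them help. Let $v(x)\in\mathbb R^m$ be the conditional mean of the outcomes that enter the objective and the constraints, and let $\hat v$ be any first stage. Write $[y]=y/|y|$, with $[0]=0$, and define the *projective error*

$$D_q(\hat v):=\inf_{M\in GL_m}\Big(\mathbb E\big|[M\hat v(X)]-[v(X)]\big|^q\Big)^{1/q}. \tag{1}$$

We consider binary treatment with $m-1$ budgets, and the off-diagonal Neyman-Pearson problem with $m$ classes, which is problem (11) of Feng (2025). Let $\mathcal R_2(\hat v)$ be the regret of the best tuned plug-in rule, averaged over the multipliers. Let $\mathcal R_1(\hat v)$ be the corresponding misassignment rate. For $m\geqslant3$, under density and support conditions on $v(X)$ alone, Theorem 4.2.1 gives

$$c\,D_q(\hat v)^q\leqslant\mathcal R_q(\hat v)\leqslant C\,D_q(\hat v)^q,\qquad q=1,2. \tag{2}$$

The lower bound is the new part. It holds at each distribution satisfying the conditions and for each measurable $\hat v$, which need not be smooth, consistent, or a function of $v$. Tuning removes a common linear mixing of the scores, and individual positive rescalings do not affect the rule. The error that remains determines the order of the regret. Theorem 6.1.1 turns (2) into a necessary and sufficient first-stage condition for the root-$n$ expansion.

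The results have three limits. They concern averages over an open set of multipliers, since at a single multiplier the scores only need to fall on the correct side of fixed boundaries. They concern plug-in rules, and do not rule out other estimators of the value. Finally, we do not treat the diagonal problem (9) of Feng (2025).

## 2 Literature

Upper bounds on plug-in regret in terms of regression error are classical; see Devroye et al. (1996) and Audibert and Tsybakov (2007). For constrained and multi-class problems, see Narasimhan et al. (2024), Feng et al. (2025), Feng (2025) and Feng et al. (2026). The lower bounds of Yang (1999) and Audibert and Tsybakov (2007) are minimax bounds over function classes. They do not bound the regret of a given first stage at a given distribution.

When the multipliers are not tuned, average regret is the divergence of a proper scoring rule, as in Schervish (1989). The difficulty in (2) comes entirely from tuning. The closest earlier result of this kind is by Narasimhan and Agarwal (2013), who show that a good binary ranking yields good probability estimates after isotonic regression. That recalibration is infinite dimensional. Fernández-Loría and Provost (2022) and Casacuberta and Hardt (2026) stress that good binary allocations do not require accurate effect estimates. Our lower bound shows what changes with a second budget.

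On the geometric side, maps that preserve collinearity exactly are projective under weak conditions; see Artstein-Avidan and Slomka (2017). Goaoc et al. (2018, Theorem 4) prove an exact rigidity theorem for planar measures with the same distribution of order types. Theorem 5.1.1 below is a quantitative counterpart for coupled random vectors in every dimension, and it allows arbitrary outliers. We do not know of an earlier estimate of this kind.

Several ideas in the proof are borrowed. Recovering addition from pencils of parallel hyperplanes is a classical device of projective and web geometry (Blaschke and Bol, 1938). The stability of additive functional equations goes back to Hyers (1941), and we use the usual test function argument for Pexider's equation. The form of the estimate is modeled on the rigidity theorem of Friesecke et al. (2002).

## 3 Synopsis

Section 4 states the main result and gives examples. Section 5 proves the rigidity theorem and deduces the main result. Section 6 treats inference. Standard tools are stated in the technical addendum.

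Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on the first stage or on the tuning. Densities on the unit sphere are taken with respect to surface measure, and a *cap* is a small open ball in the sphere.

## 4 On Plug-in Allocations

### 4.1 Basic Settings

Let $Y\in\mathbb R^m$ be bounded and let $v(x)=\mathbb E(Y|X=x)$. A critical function $\phi=(\phi_0,\ldots,\phi_{J-1})$ gives the probabilities of $J$ actions. In the Lagrangian with multiplier $\lambda$, action $k$ pays $\theta_k(\lambda)\cdot Y$. We study two problems.

**Problem B (budgets).** Here $J=2$, $Y_0$ is the gain from treatment, and $Y_1,\ldots,Y_{m-1}$ are its costs. The problem is

$$\max_\phi\big\{\mathbb E[Y_0\phi_1(X)]:\ \mathbb E[Y_l\phi_1(X)]\leqslant c_l,\ l=1,\ldots,m-1\big\}.$$

Thus $\theta_0=0$ and $\theta_1=(1,-\lambda)$. The multiplier ranges over a nonempty bounded open set $\Lambda\subset(0,\infty)^{m-1}$. In an experiment with known propensities bounded away from zero and one, $Y$ may consist of inverse propensity weighted outcomes.

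**Problem C (classification).** Here $J=m$, $Y$ is the one-hot label, and $v$ is the vector of class probabilities. One false positive rate is minimized subject to bounds on all the others. After absorbing the class frequencies into the multipliers, $\theta_k=-(\lambda_{jk})_j$ with $\lambda_{kk}=0$. We take $\Lambda=(0,1)^{m(m-1)}$.

In both problems, $d\lambda$ denotes the uniform probability on $\Lambda$.

**Definition 4.1.1.** A first stage is a measurable map $\hat v$ into $\mathbb R^m$. For a real matrix $B$ with columns $B_0,\ldots,B_{J-1}$, the plug-in rule $\phi^B(x)$ is uniform on $\arg\max_kB_k\cdot\hat v(x)$. Put $\Delta_k=\max_j\theta_j\cdot v(X)-\theta_k\cdot v(X)$. The misassignment rate and the regret are

$$R_1(\lambda,B)=\mathbb E\sum_k\phi_k^B(X)1(\Delta_k>0),\qquad R_2(\lambda,B)=\mathbb E\sum_k\phi_k^B(X)\Delta_k.$$

A *tuning* is a measurable map $\lambda\mapsto B(\lambda)$, and

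$$\mathcal R_q(\hat v):=\inf_{B(\cdot)}\int_\Lambda R_q(\lambda,B(\lambda))\,d\lambda.$$

Every choice of estimated multipliers $\hat\lambda$ is a tuning, with $B_k=\theta_k(\hat\lambda)$. We allow all real matrices, and the infimum may use the true distribution.

The Lagrangian regret also bounds the regret in the constrained problem. In Problem B, let the budgets be those spent by the rule $\phi^*$ that is optimal at $\lambda$. Any lottery $\phi$ over plug-in rules that respects these budgets satisfies

$$\mathbb E[Y_0(\phi^*_1-\phi_1)]\geqslant\mathbb E[\theta_1\cdot Y(\phi^*_1-\phi_1)]\geqslant\inf_BR_2(\lambda,B).$$

### 4.2 The Regret of the Best Tuned Rule

**Assumption 4.2.1.** *$|v(X)|$ is bounded away from zero. The direction $V=[v(X)]$ has a bounded density, which is locally bounded away from zero on a nonempty connected open subset $G$ of the sphere.*

**Assumption 4.2.2.** *In Problem B, every point of the support of $V$ lies on a hyperplane $\theta_1(\lambda)^\perp$, $\lambda\in\Lambda$, that meets $G$. In Problem C, all class probabilities are at least some $\eta>0$.*

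In Problem B with $m\geqslant 3$, Assumption 4.2.2 holds if the coordinates of $v$ are bounded below by a positive constant, $\Lambda$ is a large cube $(0,L)^{m-1}$, and the support is the closure of a set $G$ with $C^1$ boundary. Each point of the support then lies on a continuum of the hyperplanes, and at most one of them is tangent to $\partial G$ there.

**Theorem 4.2.1.** *Let $m\geqslant3$, let $q\in\{1,2\}$, and let Assumption 4.2.1 hold.*

1. *Under Assumption 4.2.2, in either problem, every first stage satisfies*
$$c\,D_q(\hat v)^q\leqslant\mathcal R_q(\hat v)\leqslant C\,D_q(\hat v)^q.$$
2. *In Problem B without Assumption 4.2.2, let $z\in G$ lie on $\theta_1(\lambda)^\perp$ for some $\lambda\in\Lambda$. Then the lower bound holds with the expectation in (1) restricted to $\{V\in K\}$, for a fixed neighborhood $K$ of $z$.*

*The constants depend only on the law of $v(X)$, on $\Lambda$ and, in part 2, on $z$.*

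Part 2 applies to an arbitrarily small open set of multipliers. The proof is in section 5.5.

**Example 4.1** (What tuning repairs)**.** If $\hat v(x)=h(x)Av(x)$ with $h>0$ and $A$ invertible, then $D_q(\hat v)=0$. In classification this covers class probabilities learned under shifted class frequencies or under invertible class-conditional label noise. Such a first stage is in general inconsistent, yet its tuned regret is zero.

**Example 4.2** (One budget, or one covariate)**.** Let $X$ be uniform on $[1,2]$ in Problem B, and take either

$$v=(x,1),\ \ \hat v=(x^2,1)\qquad\text{or}\qquad v=(x^2,x,1),\ \ \hat v=(x^4,x^2,1).$$

Every optimal rule treats those with $x$ above a cutoff, so $\mathcal R_q(\hat v)=0$.

However, $D_q(\hat v)>0$. In the first case let $d_{ab}=\det(v(x_a),v(x_b))$, and in the second let $d_{ab}=\det(v(x_0),v(x_a),v(x_b))$. The ratio $d_{13}d_{24}/(d_{14}d_{23})$ is unchanged by invertible linear maps and by rescaling the vectors. It equals the cross ratio of $x_1,\ldots,x_4$. If $D_q(\hat v)=0$, then some sequence $[M_n\hat v]$ converges to $[v]$ almost everywhere, so squaring preserves almost every cross ratio. But squaring multiplies the cross ratio by

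$$\frac{(x_1+x_3)(x_2+x_4)}{(x_1+x_4)(x_2+x_3)},$$

which differs from one at distinct points. Hence neither $m\geqslant3$ nor the density assumption can be dropped.

## 5 On Projective Rigidity

### 5.1 The Rigidity Theorem

Fix $m\geqslant3$ and $1\leqslant q<\infty$. Let $(V,\hat V)$ and $(T,\hat T)$ be independent pairs of random vectors in $\mathbb R^m$ with $|V|=|T|=1$. We think of $V$ as a point and of $T$ as the normal of a hyperplane. Define

$$\mathcal L_q:=\mathbb E\Big[|T\cdot V|^{q-1}\,1\big\{(T\cdot V)(\hat T\cdot\hat V)\leqslant0\big\}\Big].$$

This quantity is unchanged when $(\hat V,\hat T)$ is replaced by $(M\hat V,M^{-\top}\hat T)$.

**Theorem 5.1.1** (Projective rigidity)**.** *Suppose that $V$ and $T$ have bounded densities, locally bounded away from zero on nonempty open sets $G$ and $H$ respectively. Suppose that $G$ is connected and that each of its points is orthogonal to a point of $H$. Let $K$ and $K'$ be compact subsets of the sphere such that*

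- *each point of $K$ lies on a hyperplane $\theta^\perp$, $\theta\in H$, that meets $G$;*
- *$\theta^\perp$ meets $G$ for each $\theta\in K'$.*

*Then, with $C$ independent of $\hat V$ and $\hat T$,*

$$\inf_{M\in GL_m}\Big\{\mathbb E\,1_K(V)\big|[M\hat V]-V\big|^q+\mathbb E\,1_{K'}(T)\big|[M^{-\top}\hat T]-T\big|^q\Big\}\leqslant C\mathcal L_q. \tag{3}$$

The order is optimal. A sign error forces $|T\cdot V|\leqslant|[M\hat V]-V|+|[M^{-\top}\hat T]-T|$. Since the densities are bounded, the reverse of (3) holds when $K$ and $K'$ are the whole sphere.

The proof has three parts. Section 5.2 treats monotone distortions of coordinates that sum to zero. Section 5.3 constructs such coordinates and obtains $M$ on one cap. Section 5.4 extends the estimate to $K$ and $K'$.

### 5.2 Monotone Coordinates

Let $\Pi=\{u\in\mathbb R^m:\sum_iu_i=0\}$ and $Q_R=\{u\in\Pi:|u|_\infty<R\}$.

**Lemma 5.2.1.** *Let $W:Q_9\to\Pi$ be measurable and let $g_1,\ldots,g_m:\mathbb R\to\mathbb R$ be nondecreasing. Put $e(u)=\max_i|g_i(W_i(u))-u_i|$, and suppose that $\|e\|_{L^q(Q_9)}\leqslant\epsilon$. Then there exist $\gamma>0$ and $a\in\Pi$ such that*

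$$\big\|\,1\wedge|\gamma W(u)+a-u|\,\big\|_{L^q(Q_1)}\leqslant C(m,q)\,\epsilon.$$

PROOF OF LEMMA 5.2.1. We may assume that $\epsilon$ is small.

**step 1** Inverse functions and normalization. Let $\rho(u)=\inf_{w\in\Pi}\max_i|g_i(w_i)-u_i|$. Then $\rho\leqslant e$, and $\rho$ is 1-Lipschitz for $|\cdot|_\infty$. Hence $\rho<1/6$ on $Q_9$ when $\epsilon$ is small.

Let $f_i(t)=\sup\{w:g_i(w)\leqslant t\}$. This function is nondecreasing, and

$$|g_i(w)-t|<r\ \Longrightarrow\ f_i(t-r)\leqslant w\leqslant f_i(t+r). \tag{4}$$

Using points of $Q_9$ with $u_i=\pm8.5$, we see that $f_i$ is finite on $[-8,8]$. Summing (4) over $i$ gives

$$\rho(u)<r\ \Longrightarrow\ \sum_if_i(u_i-r)\leqslant0\leqslant\sum_if_i(u_i+r). \tag{5}$$

Put $I(L)=\max_i\{f_i(L)-f_i(-L)\}$ for $0<L\leqslant8$. Apply (5) with $r=1/6$ at the two points where $u_i=\pm(L+1/6)$ and the other coordinates are equal. Since $m\geqslant3$, this gives $I(L)\leqslant(m-1)I(L/2+1/4)$. Four iterations yield $I(8)\leqslant m^4I(1)$.

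There are $w<w'$ with $|g_1(w)+1|<1/6$ and $|g_1(w')-1|<1/6$. So $I(8)>0$ by (4). Rescaling $W$ and the arguments of the $g_i$, we may assume that $I(8)=1$.

**step 2** We claim that there are functions $\omega_i\geqslant0$ with $\|\omega_i\|_{L^q(-3,3)}\leqslant C\epsilon$ and

$$f_i(t+r)-f_i(t-r)\leqslant C\big(r+\omega_i(t)\big),\qquad|t|\leqslant3,\ 0<r\leqslant1. \tag{6}$$

By symmetry take $i=1$. Let $Z_2,\ldots,Z_{m-1}$ be independent and uniform on $(-\frac1{2m},\frac1{2m})$. Put

$$u(t)=\Big(t,Z_2,\ldots,Z_{m-1},-t-\sum_jZ_j\Big),\qquad\bar\rho(t)=4\,\mathbb E\rho(u(t)).$$

The function $\bar\rho$ is continuous and $\|\bar\rho\|_{L^q(-6,6)}\leqslant C\epsilon$.

Call $r\in(0,1]$ *admissible* at $t$ if there are $t_+\in[t+2r,t+3r]$ and $t_-\in[t-3r,t-2r]$ with $\bar\rho(t_\pm)<r$. In that case, by Markov's inequality, $\rho(u(t_+))<r$ and $\rho(u(t_-))<r$ hold together with probability at least $1/2$. On this event, the left inequality of (5) at $u(t_+)$ and the right one at $u(t_-)$ give

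$$f_1(t+r)-f_1(t-r)\leqslant\sum_{j\geqslant2}\big\{f_j(u_j(t)+4r)-f_j(u_j(t)-4r)\big\}.$$

Each $u_j(t)$, $j\geqslant2$, has a density bounded by $m$ and supported in $[-4,4]$. Also,

$$\int_{-4}^4\{f_j(s+4r)-f_j(s-4r)\}\,ds\leqslant8rI(8).$$

Taking expectations gives $f_1(t+r)-f_1(t-r)\leqslant Cr$ for admissible $r$.

Let $\omega_1(t)$ be the supremum of the inadmissible $r$, or zero if there are none. If $r+\omega_1(t)\leqslant1$, this number is admissible and (6) follows. Otherwise (6) follows from $I(8)=1$.

If $\omega_1(t)>r$, then $t$ is within distance $2r'$ of an interval of length $r'$ contained in $\{\bar\rho>r\}$, for some $r'>r$. So $t$ lies in the fivefold dilate of a component of $\{\bar\rho>r\}\cap[-6,6]$. Therefore $|\{\omega_1>r\}|\leqslant5|\{\bar\rho>r\}\cap[-6,6]|$ for every $r$, which proves the norm bound.

**step 3** Each $f_i$ is nearly affine. By (5) and (6), on $Q_3$,

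$$\Big|\sum_if_i(u_i)\Big|\leqslant C\Big(\rho(u)+\sum_i\omega_i(u_i)\Big),\quad\text{so}\quad\Big\|\sum_if_i(u_i)\Big\|_{L^q(Q_3)}\leqslant C\epsilon. \tag{7}$$

Set $u_1=x$ and $u_2=y$, and average over $u_j=Z_j$ for $3\leqslant j<m$. We obtain a bounded function $h$ such that $E(x,y)=f_1(x)+f_2(y)+h(x+y)$ has $L^q$ norm at most $C\epsilon$ on $\{|x|,|y|<2,\ |x+y|<5/2\}$.

Let $k$ be a smooth probability density supported in $(-1/2,1/2)$, and put

$$F(t)=-\int f_2k-\int h(s)k(s-t)\,ds.$$

Then $f_1(t)-F(t)=\int E(t,y)k(y)\,dy$, whose $L^q(-2,2)$ norm is at most $C\epsilon$. For $|t|<2$, integrate $E$ against

$$\partial_x\partial_y\{k(x+y-t)k(x-y)\}=k''(x+y-t)k(x-y)-k(x+y-t)k''(x-y).$$

The terms $f_1$ and $f_2$ contribute zero, and $h$ contributes $-F''(t)/2$. Thus $|F''|\leqslant C\epsilon$ on $(-2,2)$.

By symmetry, each $f_i$ is within $C\epsilon$ of an affine function $\sigma_it+b_i$ in $L^q(-2,2)$. Substituting into (7) on $Q_2$ gives $|\sigma_i-\sigma_j|+|\sum_lb_l|\leqslant C\epsilon$. We may therefore take a common slope $\sigma$ and $b\in\Pi$. For some $i$,

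$$m^{-4}\leqslant f_i(1)-f_i(-1)\leqslant\int_1^2f_i-\int_{-2}^{-1}f_i\leqslant3\sigma+C\epsilon.$$

Hence $\sigma\geqslant c$.

**step 4** If $u\in Q_1$ and $e(u)<1$, then (4) and (6) give $|W_i(u)-f_i(u_i)|\leqslant C(e(u)+\omega_i(u_i))$. So, on all of $Q_1$,

$$1\wedge\Big|\frac{W(u)-b}{\sigma}-u\Big|\leqslant C\Big(e(u)+\sum_i\omega_i(u_i)+\sum_i|f_i(u_i)-\sigma u_i-b_i|\Big).$$

Taking $L^q$ norms finishes the proof. ■

### 5.3 Rigidity on One Cap

**Proposition 5.3.1.** *Let $N$ and $N'$ be caps centered at orthogonal unit vectors $z^*$ and $\theta^*$. There are a cap $N_0\subset N$ and a constant $C$ with the following property. Let $z\mapsto\hat z$ and $\theta\mapsto\hat\theta$ be Borel maps from $N$ and $N'$ into $\mathbb R^m$, let $\epsilon>0$, and suppose that*

$$\int_{N'}L_0(\theta)\,d\theta\leqslant\epsilon^q,\qquad L_0(\theta):=\int_N|\theta\cdot z|^{q-1}1\{(\theta\cdot z)(\hat\theta\cdot\hat z)\leqslant0\}\,dz. \tag{8}$$

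*Then some $M\in GL_m$ satisfies $\int_{N_0}|[M\hat z]-z|^q\,dz\leqslant C\epsilon^q$.*

We use two elementary facts repeatedly.

- **(O1)** A finite subset of $\mathbb R^k$ that meets every open orthant has the origin in its convex hull. Otherwise some linear functional would be positive on the whole set, which is impossible.
- **(O2)** Vectors on which linear functionals realize every strict sign pattern are linearly independent.

PROOF OF PROPOSITION 5.3.1. We may assume that $\epsilon$ is small. Extend both maps to the two-sided cones over the caps by $\widehat{sz}=\operatorname{sign}(s)\hat z$ and $\widehat{s\theta}=\operatorname{sign}(s)\hat\theta$. Sign errors are unaffected by these rescalings. On compact subsets of the cones, the integrand in (8) therefore has Lebesgue integral at most $C\epsilon^q$.

**step 1** A fixed configuration. For $u\in\Pi$ let $z(u)=(1,u_1,\ldots,u_{m-1})$. Let $\ell_0,\ldots,\ell_{m-1}$ be the standard basis and let $\ell_m=-\sum_{i=1}^{m-1}\ell_i$. Then $\ell_0\cdot z(u)=1$ and $\ell_i\cdot z(u)=u_i$ for $1\leqslant i\leqslant m$.

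Up to a factor, the only linear relation among the $\ell_j$ is $\sum_{i\geqslant1}\ell_i=0$. So each strict sign pattern of $(\ell_0,\ldots,\ell_m)$ whose last $m$ signs are not all equal occurs at some point. Fix one such point per pattern, and call these points *witnesses*.

For each $i\geqslant1$, fix a basis $\mathcal B_i$ of $\{\ell_0,\ell_i\}^\perp$. For each $\sigma\in\{\pm1\}^{\mathcal B_i}$, fix $\eta_{i,\sigma}$ with $\eta_{i,\sigma}\cdot y=\sigma_y$ for $y\in\mathcal B_i$. Put

$$\theta_{i,\sigma}(t,r)=\ell_i-t\ell_0+r\eta_{i,\sigma}.$$

**step 2** Moving the configuration into the cones. Let $\mathcal P$ consist of $z(0)$, the witnesses and the bases $\mathcal B_i$. Choose $\nu$ parallel to no point of $\mathcal P$, with $\ell_j\cdot\nu\neq0$ for all $j$. Then choose $\psi\perp\nu$ with $\psi\cdot z\neq0$ for all $z\in\mathcal P$.

Take a basis $(b_j)$ with $b_m=\nu$ whose first dual vector is $\psi$. Take a basis $(b_j')$ with $b_1'=z^*$ whose last dual vector is $\theta^*$. Let $A_L$ send $b_1$ to $Lb_1'$, $b_m$ to $L^{-1}b_m'$, and each other $b_j$ to $b_j'$. As $L\to\infty$,

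$$L^{-1}A_Lz\to(\psi\cdot z)z^*,\qquad L^{-1}A_L^{-\top}\ell_j\to(\ell_j\cdot\nu)\theta^*.$$

For a fixed large $L$, the map $A_L$ thus carries $\mathcal P$ into the first cone, and $A_L^{-\top}$ carries the $\ell_j$ into the second.

Fix a small $\tau>0$, and let $A$ be uniform on a small closed ball around $A_L$. Choosing first $\tau$ and then the ball, we arrange the following for $u\in Q_\tau$, $|t|\leqslant\tau$, $r,s\in[0,\tau]$, $y\in\mathcal B_i$ and all witnesses $w$.

- The points $Az(u)$, $Aw$ and $A(y+sw)$, and the normals $A^{-\top}\ell_j$ and $A^{-\top}\theta_{i,\sigma}(t,r)$, stay in compact subsets of the respective cones.
- $\theta_{i,\sigma}(t,r)\cdot w$ has the strict sign of $\ell_i\cdot w$, and $|s\,\eta_{i,\sigma}\cdot w|\leqslant1/2$.
- The directions $\pm[Az(u)]$, $u\in Q_{\tau/9}$, cover a fixed cap $N_0\subset N$.

Write $\tilde z=\widehat{Az}$, $\tilde\theta=\widehat{A^{-\top}\theta}$ and $L(\theta)=L_0(A^{-\top}\theta)$. We say that $\theta$ *errs at* $z$ if $(\theta\cdot z)(\tilde\theta\cdot\tilde z)\leqslant0$. Note that $A^{-\top}\theta\cdot Az=\theta\cdot z$.

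**step 3** Averaging over $A$. For each normal $\theta$ above, $A^{-\top}\theta$ has a uniformly bounded density by Lemma T.1. Hence

$$\mathbb EL(\ell_0)\leqslant C\epsilon^q,\qquad\int_0^\tau r^{q-1}\mathbb P\{L(\theta_{i,\sigma}(t,r))>r^q\}\,dr\leqslant C\epsilon^q. \tag{9}$$

For the second bound, dominate the probability by a constant times the Lebesgue measure of $\{L_0>r^q\}$ in a fixed compact set, and integrate in $r$.

Now consider $A\mapsto(z',\theta')=(Az,A^{-\top}\theta)$. The image of its differential is $\{(Ez',-E^\top\theta'):E\in\mathbb R^{m\times m}\}$. A vector $(a,b)$ annihilates this image exactly when $az'^\top=\theta'b^\top$, that is, when $(a,b)$ is a multiple of $(\theta',z')$. So the image is the whole tangent space of the level set of the inner product.

Let $(z_s,\theta_s)$ be a segment along which $|\partial_s(\theta_s\cdot z_s)|\geqslant c$. Then $(A,s)\mapsto(Az_s,A^{-\top}\theta_s)$ is a submersion into $\mathbb R^{2m}$. Lemma T.1 and (8) give

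$$\int|\theta_s\cdot z_s|^{q-1}\,\mathbb P(\theta_s\text{ errs at }z_s)\,ds\leqslant C\epsilon^q, \tag{10}$$

uniformly over the compact families of segments used below. There are three applications.

(a) Take $z_s=sw$ for $1\leqslant s\leqslant2$. Each $\ell_j$, and each $\theta_{i,\sigma}(t,r)$, errs at a given witness with probability at most $C\epsilon^q$.

(b) Take $z_s=y+sw$ with $y\in\mathcal B_i$, and take $\theta\in\{\ell_0,\ell_i\}$. Here $\theta\cdot z_s=s\,\theta\cdot w$. For a large constant $\kappa$, (10) gives a nonrandom $s\in[\kappa\epsilon,2\kappa\epsilon]$ at which the error probabilities sum to at most $C\kappa^{-q}\leqslant1/4$. Fix this $s$. With probability at least $1/2$, no $\ell_j$ errs at a witness and, for each $i$, neither $\ell_0$ nor $\ell_i$ errs at any $y+sw$ with $y\in\mathcal B_i$. Call this event $\mathcal E$.

(c) For $y\in\mathcal B_i$,

$$\theta_{i,\sigma}(t,r)\cdot(y+sw)=r\sigma_y+s\,\theta_{i,\sigma}(t,r)\cdot w.$$

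Its derivative in $r$ has absolute value at least $1/2$. For a suitable constant $C_1$ and $r\geqslant r_0:=C_1s$, it has sign $\sigma_y$ and absolute value at least $r/2$.

Call $r\in[r_0,\tau]$ *bad* for $(i,t)$ if some $\theta_{i,\sigma}(t,r)$ errs at a witness, errs at some $y+sw$ with $y\in\mathcal B_i$, or has $L(\theta_{i,\sigma}(t,r))>r^q$. Put

$$\beta_{i,t}=\int_{r_0}^\tau r^{q-1}1(r\text{ is bad})\,dr.$$

By (9), (a), and (10) along the segments in (c), $\mathbb E\beta_{i,t}\leqslant C\epsilon^q$ for every $t$. From now on $t$ ranges over the grid $\epsilon\mathbb Z\cap(-\tau,\tau)$. By Markov's inequality we can fix $A\in\mathcal E$ with

$$L(\ell_0)+\epsilon\sum_{i,t}\beta_{i,t}\leqslant C\epsilon^q. \tag{11}$$

**step 4** Coordinates that sum to zero. The $m+1$ vectors $\tilde\ell_j$ satisfy a nontrivial relation $\sum_{j=0}^m\alpha_j\tilde\ell_j=0$. In any such relation, $\alpha_1,\ldots,\alpha_m$ are nonzero and have the same sign. Otherwise some witness satisfies $\alpha_j\ell_j\cdot w\geqslant0$ for all $j$, and then $\sum_j\alpha_j\tilde\ell_j\cdot\tilde w>0$.

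In particular, $\tilde\ell_0,\ldots,\tilde\ell_{m-1}$ are linearly independent, and so is each pair $\tilde\ell_0,\tilde\ell_i$. Take $\alpha_1,\ldots,\alpha_m>0$. On $Q^+=\{u\in Q_\tau:\tilde\ell_0\cdot\tilde z(u)>0\}$ define

$$W_i(u)=\alpha_i\frac{\tilde\ell_i\cdot\tilde z(u)}{\tilde\ell_0\cdot\tilde z(u)}+\frac{\alpha_0}m,$$

and put $W=0$ elsewhere. Then $W$ takes values in $\Pi$, and $|Q_\tau\setminus Q^+|\leqslant CL(\ell_0)\leqslant C\epsilon^q$.

**step 5** We claim that for each $i$ and $t$ there is a cutoff $c_{i,t}$ with

$$\int_{Q^+}|u_i-t|^{q-1}1\{(u_i-t)(W_i(u)-c_{i,t})\leqslant0\}\,du\leqslant C(\epsilon^q+\beta_{i,t}). \tag{12}$$

Let $R^q=2r_0^q+q\beta_{i,t}$. If $R>\tau$, any cutoff works. Otherwise some $r\in[r_0,R]$ is not bad. Fix it and write $\theta_\sigma=\theta_{i,\sigma}(t,r)$.

Let $y\in\mathcal B_i$. As $w$ runs over the witnesses, the images under $z\mapsto\tilde z$ of the points $y+sw$ realize all four strict sign patterns of $(\tilde\ell_0,\tilde\ell_i)$. By (O1), some convex combination $y^\circ$ of these images is orthogonal to both $\tilde\ell_0$ and $\tilde\ell_i$.

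Since $r$ is not bad, $\tilde\theta_\sigma\cdot y^\circ$ has the strict sign $\sigma_y$. By (O2), the $m-2$ vectors $y^\circ$ form a basis of $\{\tilde\ell_0,\tilde\ell_i\}^\perp$. By (O1), some convex combination $\theta^\circ$ of the $\tilde\theta_\sigma$ is orthogonal to all of them. Therefore

$$\theta^\circ=a\tilde\ell_i+b\tilde\ell_0$$

for some real $a$ and $b$.

To find the sign of $a$, take two witnesses at which $\ell_i$ is positive and $\ell_0$ has opposite signs. A convex combination of their images is orthogonal to $\tilde\ell_0$ and has positive inner product with both $\tilde\ell_i$ and $\theta^\circ$. Hence $a>0$. On $Q^+$, the sign of $\theta^\circ\cdot\tilde z(u)$ is thus the sign of $W_i(u)-c_{i,t}$ for some number $c_{i,t}$.

The region $|u_i-t|\leqslant Cr$ contributes at most $Cr^q$ to (12). Outside it, each $\theta_\sigma\cdot z(u)$ has the sign of $u_i-t$ and at least half its size. If $\theta^\circ$ gives the wrong sign there, then some $\theta_\sigma$ errs at $z(u)$, because $\theta^\circ$ is a convex combination. This part contributes at most $C\sum_\sigma L(\theta_\sigma)\leqslant Cr^q$, and (12) follows.

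**step 6** Define the nondecreasing function $g_i(\xi)=-\tau+\epsilon\,\#\{t:c_{i,t}<\xi\}$. For $u\in Q^+$, let $S$ be the set of grid points at which the indicator in (12) equals one. Then

$$|g_i(W_i(u))-u_i|\leqslant\epsilon(\#S+1).$$

If $\#S\geqslant4$, at least half of the points of $S$ are at distance at least $\epsilon\,\#S/8$ from $u_i$. In all cases, therefore,

$$|g_i(W_i(u))-u_i|^q\leqslant C\epsilon^q+C\epsilon\sum_{t\in S}|u_i-t|^{q-1}.$$

By (11), (12) and the bound on $|Q_\tau\setminus Q^+|$, the left side has integral at most $C\epsilon^q$ over $Q_\tau$. After rescaling $u$, Lemma 5.2.1 gives $\gamma>0$ and $a\in\Pi$ with

$$\big\|1\wedge|\gamma W+a-u|\big\|_{L^q(Q_{\tau/9})}\leqslant C\epsilon.$$

Let $M_0$ be the matrix with rows $\tilde\ell_0$ and $\gamma\alpha_i\tilde\ell_i+(\gamma\alpha_0/m+a_i)\tilde\ell_0$ for $1\leqslant i<m$. It is invertible by step 4. On $Q^+$, the vector $M_0\tilde z(u)$ is a positive multiple of $z(\gamma W(u)+a)$. With $M=AM_0$ we obtain

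$$\big|[M\tilde z(u)]-[Az(u)]\big|\leqslant C\big(1\wedge|\gamma W(u)+a-u|\big),\qquad u\in Q^+.$$

Integrate the $q$-th power over $Q_{\tau/9}$, bounding the left side by $2$ off $Q^+$. Changing variables to $N_0$ finishes the proof. ■

### 5.4 Propagation

**Lemma 5.4.1.** *Suppose that $V$ has a bounded density and that the density of $T$ is bounded away from zero on a cap $N$. Let the unit vector $z^*$ be orthogonal to a point of $N$. There are a neighborhood $O$ of $z^*$ and a constant $C$, both independent of $\hat V$ and $\hat T$, such that*

$$\mathbb E\,1_O(V)\big|[\hat V]-V\big|^q\leqslant C\mathcal L_q+C\,\mathbb E\,1_N(T)\big|[\hat T]-T\big|^q.$$

*The same holds with the two pairs interchanged.*

PROOF OF LEMMA 5.4.1. Choose $O$ and $\delta<1/4$ so that, for each $z\in O$, the positive cone over $N$ contains a ball of radius $2\delta$ centered at a unit vector of $z^\perp$. Fix $z\in O$ and a unit vector $y=z\cos\beta+\nu\sin\beta$, where $\nu\perp z$, $|\nu|=1$ and $0<\beta\leqslant\pi$.

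Consider the vectors $\theta=\theta'+sz$ that satisfy the following conditions:

- $\theta'\in z^\perp$ is within distance $\delta$ of that center, and $|\theta'\cdot\nu|\geqslant\delta/2$;
- $s$ has the sign opposite to $\theta'\cdot\nu$, and $\delta\beta/24\leqslant|s|\leqslant\delta\beta/12$.

They fill a volume of at least $c\beta$ inside the ball. They satisfy $\theta\cdot z=s$ and

$$\operatorname{sign}(s)\,\theta\cdot y\leqslant|s|\cos\beta-\tfrac\delta2\sin\beta\leqslant-|s|/2.$$

For the last inequality, use $\sin\beta\geqslant\beta/3$ when $\beta\leqslant2\pi/3$, and $\cos\beta\leqslant-1/2$ otherwise.

With probability at least $c\beta$, the vector $T$ is the direction of such a $\theta$. In that case $|T\cdot z|\geqslant c\beta$. Moreover, either $(T\cdot z)(\hat T\cdot y)\leqslant0$, or $e_T:=|[\hat T]-T|\geqslant|T\cdot z|/2$. Since $|y-z|\leqslant\beta$,

$$|y-z|^q\leqslant C\,\mathbb E\Big[|T\cdot z|^{q-1}\Big(1\{(T\cdot z)(\hat T\cdot y)\leqslant0\}+1_N(T)1\{|T\cdot z|\leqslant2e_T\}\Big)\Big].$$

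This also holds for $y=0$, since the first indicator is then one.

Now put $(z,y)=(V,[\hat V])$ and take expectations over $\{V\in O\}$. The first term is at most $\mathcal L_q$. Because $V$ has a bounded density, the second is at most $C\,\mathbb E\,1_N(T)e_T^q$. ■

PROOF OF THEOREM 5.1.1. Fix any $\epsilon>0$ with $\epsilon^q>\mathcal L_q$.

**step 1** Choice of $M$. Take caps $N\subset G$ and $N'\subset H$ with orthogonal centers, on which the densities are bounded away from zero. By Lemma T.2 we may write $\hat V=F(V,\zeta)$ and $\hat T=F'(T,\zeta')$, with $V,T,\zeta,\zeta'$ independent.

Let $Z$ be uniform on $N$ and independent of everything else. By Fubini's theorem there is a value $\zeta_0$ such that the pairs $(Z,F(Z,\zeta_0))$ and $(T,\hat T)$ have loss $\mathcal L_q$ at most $C\epsilon^q$. There is then a value $\zeta_0'$ such that $F(\cdot,\zeta_0)$ and $F'(\cdot,\zeta'_0)$ satisfy (8) with $C\epsilon$ in place of $\epsilon$. Let $M$ and $N_0$ be given by Proposition 5.3.1.

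**step 2** Call a point $z$ *controlled* if it has a neighborhood $O$ with

$$\mathbb E\,1_O(V)|[M\hat V]-V|^q\leqslant C\epsilon^q,$$

where $O$ and $C$ do not depend on $\hat V$, $\hat T$ or $\epsilon$. Define controlled normals in the same way, using $M^{-\top}\hat T$. Lemma 5.4.1 gives two rules.

- A normal orthogonal to a controlled point of $G$ is controlled.
- A point orthogonal to a controlled normal in $H$ is controlled.

Apply the lemma also to $(Z,MF(Z,\zeta_0))$ and $(T,M^{-\top}\hat T)$. It shows that every normal orthogonal to a point of $N_0$ is controlled. By the second rule and the hypothesis on $G$, every point of $N_0$ is controlled.

**step 3** The controlled points of $G$ form a nonempty open set. We show that this set is closed in $G$. Let controlled points $z_n\in G$ converge to $z\in G$. Choose $\theta\in H$ orthogonal to $z$. Since $m\geqslant3$, there is a point $z'\in G\cap\theta^\perp$ not parallel to $z$.

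The normalized projections of $\theta$ onto $\{z_n,z'\}^\perp$ converge to $\theta$, so they lie in $H$ for large $n$. The two rules show that $z'$ is controlled. They then show that $\theta$ and $z$ are controlled.

Since $G$ is connected, all of $G$ is controlled. The two rules now cover $K'$ and $K$. By compactness, the expression in braces in (3) is at most $C\epsilon^q$. Finally let $\epsilon^q\downarrow\mathcal L_q$. ■

### 5.5 Application to Allocations

In both problems, for all unit vectors $z$, all $j\neq k$ and all $t>0$,

$$\int_\Lambda1\{|(\theta_j-\theta_k)\cdot z|\leqslant t\}\,d\lambda\leqslant Ct. \tag{13}$$

In Problem B this holds because $[\theta_1]$ has a bounded density and $|\theta_1|\geqslant1$. In Problem C it holds because $\theta_j-\theta_k$ has a bounded density on a bounded subset of $\mathbb R^m$.

PROOF OF THEOREM 4.2.1.

**step 1** The upper bound. Given $M$, use $B_k=M^\top\theta_k(\lambda)$ and put $e=|[M\hat v]-[v]|$. If $j$ is optimal and $\phi_k^B>0$, then $0\leqslant(\theta_j-\theta_k)\cdot[v]\leqslant Ce$. By (13), at each $x$ a wrong action can be taken only on a set of multipliers of measure at most $Ce(x)$. It loses at most $Ce(x)$. Hence $\mathcal R_q\leqslant C\,\mathbb Ee^q$.

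**step 2** The lower bound in Problem B. Fix a tuning, and draw $\lambda$ uniformly and independently of $X$. Put

$$\hat V=\hat v(X),\qquad T=[\theta_1(\lambda)],\qquad\hat T=B_1(\lambda)-B_0(\lambda).$$

The density of $T$ is bounded above and away from zero on the open set $H=\{[\theta_1(\lambda)]:\lambda\in\Lambda\}$.

Almost surely the optimal action is unique. When $(T\cdot V)(\hat T\cdot\hat V)\leqslant0$, it receives probability at most $1/2$, and the other action loses at least $c|T\cdot V|$. Thus $\mathcal L_q\leqslant C\int R_q\,d\lambda$.

For part 1, apply Theorem 5.1.1 with $K$ equal to the support of $V$. For part 2, note that the points orthogonal to some point of $H$ form an open set. Replace $G$ by a cap around $z$ inside this set and inside $G$, and let $K$ be a smaller closed cap.

**step 3** The lower bound in Problem C. For $j\neq k$, let $\Lambda_{jk}\subset\Lambda$ be the set on which

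- the off-diagonal entries of columns $j$ and $k$ of $\lambda$ lie in $(0,\eta/2)$;
- all other off-diagonal entries lie in $(1/2,1)$;
- $|\theta_j-\theta_k|>\eta/4$.

On $\Lambda_{jk}$, actions $j$ and $k$ cost less than $\eta/2$, and every other action costs at least $\eta$.

Draw $(j,k)$ uniformly, then draw $\lambda$ uniformly from $\Lambda_{jk}$. Put $T=[\theta_j-\theta_k]$ and $\hat T=B_j(\lambda)-B_k(\lambda)$. After a sign error, the optimal action has probability at most $1/2$, and every other action loses at least $c|T\cdot V|$. Again $\mathcal L_q\leqslant C\int R_q\,d\lambda$.

The density of $T$ is bounded. It is locally bounded away from zero on the set $H$ of unit vectors that have both a positive and a negative coordinate. Since $m\geqslant3$, any point of the support of $V$ lies on a common hyperplane with any point of $G$. These points have positive coordinates, so the normal of that hyperplane belongs to $H$. Theorem 5.1.1 applies with $K$ equal to the support of $V$. ■

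## 6 Triple Machine Learning Inference

### 6.1 The Exact First-Stage Condition

Let a first stage $\hat v_n$ and a tuning $\hat B_n(\cdot)$ be computed from data independent of an i.i.d. evaluation sample $(X_i,Y_i)_{i\leqslant n}$. The plug-in estimator of the Lagrangian value $\beta(\lambda)=\mathbb E\max_k\theta_k\cdot v(X)$ is

$$\hat\beta_n(\lambda)=\frac1n\sum_{i=1}^n\sum_k\phi_k^{\hat B_n(\lambda)}(X_i)\,\theta_k(\lambda)\cdot Y_i.$$

Let $\beta_n^*(\lambda)$ be the same average computed with the optimal rule $\phi^*$. It is an i.i.d. mean with expectation $\beta(\lambda)$. The analog of expansion (28) in Feng (2025), averaged over the multipliers, is

$$\sqrt n\int_\Lambda|\hat\beta_n(\lambda)-\beta_n^*(\lambda)|\,d\lambda=o_{\mathbb P}(1). \tag{14}$$

**Theorem 6.1.1.** *Let $m\geqslant3$ and let Assumptions 4.2.1 and 4.2.2 hold, in either problem.*

1. *If (14) holds for some tunings $\hat B_n$, then $D_2(\hat v_n)=o_{\mathbb P}(n^{-1/4})$.*
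2. *Suppose that $D_2(\hat v_n)=o_{\mathbb P}(n^{-1/4})$. Let $\hat B_n(\lambda)$ be a measurable maximizer, over all matrices $B$, of the empirical Lagrangian payoff on a further independent sample of size $n$. Then (14) holds.*

In these problems, uniform convergence can therefore be weakened to $L^2$ convergence modulo a projective map. No tuning weakens the requirement further.

PROOF OF THEOREM 6.1.1.

**step 1** For a tuning $B(\cdot)$, write $\bar R=\int R_2\,d\lambda$ and $\pi(\lambda)=\mathbb P\{\phi^{B(\lambda)}(X)\neq\phi^*(X)\}$. When all pairwise differences of the payoffs $\theta_k\cdot v(X)$ exceed $t$ in absolute value, disagreement costs at least $t/2$. By (13), $\int\pi\,d\lambda\leqslant2\bar R/t+Ct$ for all $t>0$. Hence

$$\int\pi\,d\lambda\leqslant C\bar R^{1/2}. \tag{15}$$

**step 2** Given $\hat v_n$ and $\hat B_n$, the difference $\hat\beta_n(\lambda)-\beta_n^*(\lambda)$ has mean $-R_2(\lambda,\hat B_n(\lambda))$ and variance at most $C\pi(\lambda)/n$. By (15), Jensen's inequality and Markov's inequality,

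$$\sqrt n\int|\hat\beta_n-\beta_n^*|\,d\lambda=\sqrt n\,\bar R+O_{\mathbb P}(1)\,\bar R^{1/4}.$$

Since $\bar R$ is bounded, (14) implies first that $\bar R=O_{\mathbb P}(n^{-1/2})$, and then that $\bar R=o_{\mathbb P}(n^{-1/2})$. Conversely, $\bar R=o_{\mathbb P}(n^{-1/2})$ implies (14). Theorem 4.2.1 gives $\bar R\geqslant cD_2(\hat v_n)^2$, which proves part 1.

**step 3** Condition on $\hat v_n$. For distinct sets of actions $S$ and $S'$, consider the events

$$\{\arg\max_kB_k\cdot\hat v_n(X)=S,\ \ \arg\max_k\theta_k\cdot v(X)=S',\ \ Y_l>s\}.$$

They are intersections of a bounded number of half-spaces in $(\hat v_n,v,Y)$. As $B,\lambda,S,S',l,s$ vary, their VC dimension is thus bounded in terms of $m$.

Let $\bar R_n$ be the empirical counterpart of $\bar R$ on the tuning sample, and put $\delta_n=(\log n)/n$. Apply Lemma T.3, integrate over $s$ and $\lambda$, and use (15). With probability at least $1-1/n$, simultaneously for all tunings,

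$$|\bar R_n-\bar R|\leqslant C\big(\bar R^{1/4}\delta_n^{1/2}+\delta_n\big)\leqslant\tfrac12\bar R+C\delta_n^{2/3}.$$

The tuning $\hat B_n$ minimizes $\bar R_n$. Its average regret therefore satisfies

$$\bar R\leqslant3\mathcal R_2(\hat v_n)+C\delta_n^{2/3}\leqslant CD_2(\hat v_n)^2+C\delta_n^{2/3}=o_{\mathbb P}(n^{-1/2}).$$

Step 2 gives (14). ■

## T Technical addendum

**Lemma T.1** (Submersions)**.** *Let $\Phi(y,p)$ be a smooth map into $\mathbb R^k$, defined near a product $\mathcal Y\times\mathcal P$ of compact sets, and suppose that $\partial_y\Phi$ is surjective on this product. Then the image of Lebesgue measure on $\mathcal Y$ under $\Phi(\cdot,p)$ has a density bounded uniformly in $p\in\mathcal P$.*

PROOF. Near each point, complete $(\Phi,p)$ to a coordinate system by adding some coordinates of $y$. The local bound follows from the change of variables formula and Fubini's theorem. Finitely many such neighborhoods cover the product. ■

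**Lemma T.2** (Randomization; Kallenberg, 2002, Lemma 3.22 and Theorem 6.3)**.** *For Euclidean random vectors $(V,\hat V)$ there is a Borel map $F$ such that $(V,F(V,\zeta))$ has the law of $(V,\hat V)$ whenever $\zeta$ is uniform on $[0,1]$ and independent of $V$.*

**Lemma T.3** (Relative deviations; Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma)**.** *Let $\mathbb P_n$ be the empirical measure of $n\geqslant2$ i.i.d. observations, and consider a suitably measurable class of events of VC dimension $d$. With probability at least $1-1/n$, every event $E$ in the class satisfies*

$$|\mathbb P_n(E)-\mathbb P(E)|\leqslant C(d)\left(\sqrt{\frac{\mathbb P(E)\log n}n}+\frac{\log n}n\right).$$
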